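# Online Beamforming for Rate-Splitting Multiple Access with Large Codebooks: A Sharp Probing Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online precoder selection for rate-splitting multiple access (RSMA). In each slot, a base station with $L$ antennas probes $N$ of $J$ precoding matrices, collects effective channel gains from $K$ users, and transmits with the best probed matrix, under a long-term power budget. Wang *et al.* stated a regret bound for this problem that does not depend on $J$. That bound is false in general, and the best valid bound known to us grows as $\binom JN^{1/2}$. We determine when a bound independent of $J$ exists. Let each user's channel have an arbitrary law on an unknown subspace of dimension $s\le L$. If $N(K+1)\ge2s$, then for almost every sufficiently large codebook our scheme has time-averaged regret $O(T^{-1/2})$, with a constant polynomial in $L,K,N$, and no budget violation at large horizons. For $K,N,s\ge2$ this rate is optimal and the threshold is sharp: below it, the worst-case sum of regret and violation exceeds an absolute constant at every horizon. The only exception is $N(K+1)=2s-1=2L-1$, where we prove a polynomial rate.**

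## I. Introduction

RSMA serves its users through one common stream and several private streams, and its performance depends on how these streams are precoded. When the base station (BS) does not know the channel, it can learn precoders from a codebook. Wang *et al.* [1] modeled this task as a constrained combinatorial bandit whose reward is the largest sum-rate among $N$ probed codewords. Their main theorem states a time-averaged regret of order $1/V+\sqrt{N\log T/T}$, where $V$ is a control parameter. The codebook size $J$ does not appear, which is attractive because codebooks for large arrays are large. However, no algorithm satisfies this bound in the stated generality (Section IV-A).

The valid guarantees that we know of all grow polynomially with $J$. Treating each of the $M=\binom JN$ probe sets as an arm, the algorithm of Agrawal and Devanur [2] has regret and violation $O(\sqrt{M\log(MT)/T})$. Simchowitz *et al.* [3] showed that, for arbitrarily correlated arms, finding the best set can require examining essentially all sets. Without a power constraint, Chen *et al.* [4] and recently Hu and Ghuge [5] obtained bounds growing as $\sqrt J$ for independent arms. Codewords are not independent arms, since they see the same channel. Pasteris *et al.* [6] allow dependence, but compete only with a $1-1/e$ fraction of the optimum.

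These results do not use the fact that the feedback consists of quadratic measurements of the channel. Balan *et al.* [7] showed that $2s$ generic magnitudes determine almost every vector of a *known* $s$-dimensional complex space up to phase; see also [8], [9]. Vaswani *et al.* [10] studied phase retrieval with an unknown subspace, and Li *et al.* [11] applied phase retrieval to channel sensing. These works concern recovery rather than regret. We use phase retrieval to design a learning scheme, and prove that no method works with fewer probes, apart from one boundary case. Our contributions are the following.

- **Algorithm Design**: We give a scheme, PPR, that learns the unknown channel subspaces and decodes past channels. It needs only $2s$ gains per user per slot and no regularity of the fading law.
- **Regret and Power Guarantees**: The regret of PPR is $O(T^{-1/2})$ uniformly in $J$. For unrestricted channels, the factor $M\log(MT)$ of [2] becomes $\min\{\log M,\,NKL\log(2NK)\}$, up to constants. The budget holds at every large finite horizon.
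- **Matching Converse**: For $K,N,s\ge2$, a vanishing bound uniform in $J$ exists if and only if $N(K+1)\ge\min\{2s,2L-1\}$.

Section II gives the model, Section III the scheme, and Section IV the theorems. Section V concludes, and the appendices contain the proofs.

Notation: $\mathbf a^H$ is the conjugate transpose, $[y]^+=\max\{y,0\}$, and $\Pi_Q$ is the orthogonal projection onto $Q$.

## II. System Model and Problem Formulation

### A. Basic Model

We use the model of [1], with slots $t=1,2,\dots$. The channel matrices $\mathbf H(t)=[\mathbf h_1(t),\dots,\mathbf h_K(t)]\in\mathbb C^{L\times K}$ are i.i.d. with an unknown law $\nu$. Different users may be dependent. The codebook consists of $J$ matrices $\mathbf P=[\mathbf p_{\rm c},\mathbf p_1,\dots,\mathbf p_K]\in\mathbb C^{L\times(K+1)}$.

We say that $\nu$ has *rank at most $s$* if each $\mathbf h_k$ lies almost surely in a fixed $s$-dimensional subspace $U_k\subseteq\mathbb C^L$. The BS knows $s$ but not the subspaces. **The choice $s=L$ places no restriction on $\nu$.** Smaller values describe the low-rank channels that are common in massive MIMO [12].

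A statement holds for *almost every codebook* if, for each $\nu$, it fails only on a Lebesgue-null set of codebooks. It then holds with probability one for a codebook drawn from a density, and for any given codebook after an arbitrarily small perturbation with a density.

### B. Sensing and Transmission

In slot $t$, the BS chooses a set $S(t)$ of $N$ codewords. These have
$$m\triangleq N(K+1)$$
columns in total. For a probe set $S$, user $k$ reports the vector $G_S(\mathbf h_k)\in\mathbb R^m$ of gains $|\mathbf h_k^H\mathbf p|^2$ over those columns.

The sum-rate of a codeword is
$$R(\mathbf P,\mathbf H)=\min_k\log_2\Big(1+\frac{|\mathbf h_k^H\mathbf p_{\rm c}|^2}{1+\sum_{j=1}^K|\mathbf h_k^H\mathbf p_j|^2}\Big)+\sum_k\log_2\Big(1+\frac{|\mathbf h_k^H\mathbf p_k|^2}{1+\sum_{j\ne k}|\mathbf h_k^H\mathbf p_j|^2}\Big),\tag{1}$$
and its power is $\|\mathbf P\|_F^2$. The BS transmits with the probed codeword of largest sum-rate, breaking ties by index. Let $R_S(\mathbf H)$ and $P_S(\mathbf H)$ be the resulting rate and power. As in [1], rates are almost surely at most $r_{\max}$ and powers are at most $p_{\max}$. Both bounds are known.

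### C. Problem Formulation

Let $r(S)=\mathbb E R_S(\mathbf H)$ and $c(S)=\mathbb E P_S(\mathbf H)$, extended linearly to distributions $\pi$ on probe sets. For a budget $p$, the benchmark is the best stationary randomized policy that knows $\nu$, as in the proofs of [1]:
$$\mathrm{OPT}\triangleq\max\{r(\pi):c(\pi)\le p\}.$$
Following [1, Theorem 1], we assume strict feasibility, $\epsilon\triangleq p-\min_Sc(S)>0$. The BS does not know $\epsilon$. The regret and the violation are
$$\mathrm{Reg}(T)\triangleq\mathrm{OPT}-\frac1T\sum_{t=1}^T\mathbb E\,r(S(t)),\qquad \mathrm{Vio}(T)\triangleq\Big[\frac1T\sum_{t=1}^T\mathbb E\,c(S(t))-p\Big]^+.$$
The long-term constraint of [1] says that $\mathrm{Vio}(T)\to0$.

## III. Algorithm Design

Suppose $m\ge2s$. If $s<L$, put
$$g\triangleq\Big\lfloor\frac{2s(L-s)}{m-2s+1}\Big\rfloor,\qquad B\triangleq2g+1.$$
If $s=L$, put $B\triangleq0$. Suppose also that $J\ge NB$, and define
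$$A\triangleq KsB,\qquad\Lambda\triangleq\min\{\ln(4M),\,C_0NKL\ln(2NK)\},\qquad\Gamma\triangleq\sqrt\Lambda+3\sqrt A.\tag{2}$$
Here $C_0\ge2$ is the absolute constant of Lemma 3.

### A. Online Learning of the Channel Subspaces

Fix $B$ disjoint probe sets $S_1,\dots,S_B$, called *blocks*. Let $z(t)=\min\{t,\lfloor\sqrt{At}\rfloor\}$, whose increments are $0$ or $1$. Slot $t$ is a *calibration slot* if $z(t)>z(t-1)$. Calibration slots use the blocks in cyclic order.

An $s$-dimensional subspace is *consistent* for user $k$ if each of that user's past calibration reports is reproduced by some vector of the subspace. Let $\hat U_k$ be the intersection of all consistent subspaces. The data may not determine $U_k$, since some directions may be rare. The intersection is useful because it always lies in $U_k$, so it introduces no false solutions. We will show that it also contains most of the channel law.

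At the start of slot $t$, the BS decodes every earlier slot $t'$. For each $k$, it picks $\hat{\mathbf h}_k(t')\in\hat U_k$ reproducing that slot's report, or $\mathbf 0$ if there is no such vector. For *every* probe set $S$, it then computes
$$\hat r_t(S)=\frac1{t-1}\sum_{t'<t}\min\{R_S(\hat{\mathbf H}(t')),r_{\max}\},\qquad\hat c_t(S)=\frac1{t-1}\sum_{t'<t}P_S(\hat{\mathbf H}(t')),\tag{3}$$
with $\hat r_1=\hat c_1=0$.

### B. Online Control of the Power

We use a linear program with a tightened budget, as in [2]. With $\theta_t\triangleq5p_{\max}\Gamma/\sqrt t$, let $\pi_t$ solve
$$\underset{\pi}{\text{maximize}}\ \hat r_t(\pi)\quad\text{subject to}\quad\hat c_t(\pi)\le\max\{p-\theta_t,\ \min_S\hat c_t(S)\}.\tag{4}$$
This program is always feasible.

### C. The Complete Scheme

**Algorithm 1** **P**recoder Selection with **P**hase **R**etrieval (PPR)

For $t=1,2,\dots$:

1. Compute the spaces $\hat U_k$, decode all earlier slots, and form (3).
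2. Solve (4) for $\pi_t$.
3. In a calibration slot, probe the next block. Otherwise, probe $S(t)\sim\pi_t$.
4. Store the reports and transmit with the best probed codeword.

The scheme does not need the horizon. All its choices are from semialgebraic sets and can be made measurably.

## IV. Performance Analysis

### A. Failure of the Earlier Bound

Take $K=N=1$, $L=J$, codewords $[\mathbf 0,\mathbf e_i]$, an inactive budget, and a channel with independent $\{0,1\}$ entries. This is a $J$-armed Bernoulli bandit. At $T=J^2$, its minimax time-averaged regret is $\Omega(J^{-1/2})$ [13]. The free initial probe of each codeword in [1] changes this by only $O(1/J)$. Yet [1, Theorem 2], with $V=T$ and exploration parameter $1$, would give $O(\sqrt{\log J}/J)$.

One invalid step is the inequality $\sum_i\sqrt{z_i}\le\sqrt{\sum_iz_i}$ in [1, Appendix C].

### B. Power and Regret Guarantees

In Theorems 1 and 2, $\nu$ has rank at most $s$, $m\ge2s$, and $J\ge NB$.

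**Theorem 1:** For almost every codebook and every $T\ge1$, PPR satisfies
$$\mathrm{Vio}(T)\le\big[5p_{\max}\Gamma/\sqrt T-\epsilon\big]^+.$$
In particular, $\mathrm{Vio}(T)=0$ whenever $T\ge(5p_{\max}\Gamma/\epsilon)^2$.

**Theorem 2:** For almost every codebook and every $T\ge1$, PPR satisfies
$$\mathrm{Reg}(T)\le r_{\max}\Big(\frac{12p_{\max}}\epsilon+5\Big)\frac{\Gamma}{\sqrt T}.$$

*Remark 1:* For unrestricted channels, $A=B=0$ and $\Gamma^2=\Lambda$. In general $A\le4Ks^2L$, so $\Gamma$ is polynomial in $L,K,N$ however large the codebook is. There is no $1/V$ term and no $\log T$ factor, although the constant depends on $\epsilon$. By comparison, the bound of [2] is vacuous until $T$ exceeds $M\ge(J/N)^N$.

*Remark 2:* The number of probes needed depends on the rank, not on the array size. For the dimensions simulated in [1], $(L,K,N,J)=(64,4,3,1000)$, the theorems cover every rank $s\le5$. Full-rank channels with these dimensions lie below the threshold.

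### C. Lower Bounds and the Threshold

A policy can lower its regret by overspending, so the converse concerns $\mathrm{Reg}+\mathrm{Vio}$.

**Theorem 3:** Let $K,N\ge2$, $2\le s\le L$ and $T\ge1$. In each case below, there are a size $J$, a nonempty open set of codebooks of that size, and a finite family of laws of rank at most $s$, with $r_{\max}=2$, $p_{\max}=4$, $p=2$ and $\epsilon\ge1/2$. For every codebook in the set and every policy, some law in the family satisfies the stated bound.

1. For every $m$, $\mathrm{Reg}(T)+\mathrm{Vio}(T)\ge c_0T^{-1/2}$. Here $J$ can be any sufficiently large integer.
2. If $m<\min\{2s,2L-1\}$, then $\mathrm{Reg}(T)+\mathrm{Vio}(T)\ge1/180$.
3. If $m\le2s-2$, then $\mathrm{Reg}(T)+\mathrm{Vio}(T)\ge c_0T^{-1/(2s-m)}$, with $J\le C\,T^{(2s-3)/(2s-m)}$.

The positive constants $c_0$ and $C$ depend only on $K,N,s$.

*Remark 3:* The hard codebooks form an open set, so discarding a null set does not avoid them. Part 2 uses very large codebooks. Part 3 uses codebooks of polynomial size. For $m\le2s-3$, it also rules out bounds of the form $\mathrm{polylog}(JT)/\sqrt T$.

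One value of $m$ remains.

**Theorem 4:** Let $s=L$ and $m=2L-1$. There is a policy, given $T$, with $\mathrm{Reg}(T)+\mathrm{Vio}(T)\le CT^{-c_0}$ for almost every codebook. The positive constants depend only on $L,K,N,r_{\max},p_{\max},\epsilon$.

**Corollary 1:** Let $K,N\ge2$ and $2\le s\le L$. A bound on $\mathrm{Reg}(T)+\mathrm{Vio}(T)$ that tends to zero, is independent of $J$, and holds for every law of rank at most $s$ and almost every codebook exists if and only if
$$N(K+1)\ge\min\{2s,\,2L-1\}.$$
If $N(K+1)\ge2s$, the best such bound over $J\ge NB$ is $\Theta(T^{-1/2})$.

This follows from Theorems 1–4. For the first assertion, the finitely many sizes $J<NB$ are covered by [2].

## V. Conclusion

We found the exact number of probes at which online RSMA precoder selection becomes learnable uniformly in the codebook size. With at least $2s$ gains per user, PPR attains the optimal rate $T^{-1/2}$ and meets the budget at all large horizons. The guarantees are statistical: they use the exact gain feedback of [1], and we do not claim that decoding or solving (4) is computationally efficient. Noisy feedback and the optimal exponent in Theorem 4 remain open.

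## References

[1] S. Wang, J. Wang, Y. Mao, and Z. Shao, "Online learning-based beamforming for rate-splitting multiple access: A constrained bandit approach," version with appendices.

[2] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proceedings of ACM EC*, 2014.

[3] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," in *Proceedings of COLT*, 2016.

[4] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proceedings of NeurIPS*, 2016.

[5] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[6] S. Pasteris, A. Rumi, F. Vitale, and N. Cesa-Bianchi, "Sum-max submodular bandits," arXiv:2311.05975, 2023.

[7] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Applied and Computational Harmonic Analysis*, vol. 20, 2006.

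[8] F. J. Király and M. Ehler, "The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold," arXiv:1402.4053, 2014.

[9] M. Huang, Y. Rong, Y. Wang, and Z. Xu, "Almost everywhere generalized phase retrieval," arXiv:1909.08874, 2019.

[10] N. Vaswani, S. Nayer, and Y. C. Eldar, "Low rank phase retrieval," arXiv:1608.04141, 2016.

[11] L. Li, X. Zeng, Y.-F. Liu, Y. Xu, and T.-H. Chang, "CSI sensing from heterogeneous user feedbacks: A constrained phase retrieval approach," arXiv:2206.13882, 2022.

[12] A. Adhikary, J. Nam, J.-Y. Ahn, and G. Caire, "Joint spatial division and multiplexing: The large-scale array regime," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, 2002.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

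[15] D. Helmbold, R. Sloan, and M. K. Warmuth, "Learning nested differences of intersection-closed concept classes," *Machine Learning*, vol. 5, 1990.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] B. F. Logan, "The uncertainty principle in reconstructing functions from projections," *Duke Mathematical Journal*, vol. 42, 1975.

[19] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proceedings of IEEE FOCS*, 2017.

## Appendix A: Accuracy of the Estimates

We use the following standard facts about semialgebraic sets and maps [14, Chapters 2 and 9]. Dimensions are real.

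- Images are semialgebraic and do not have larger dimension. A set of less than full dimension is null.
- The points whose fiber has a given dimension form a semialgebraic set.
- If the image has dimension $d_1$ and all its fibers have dimension at most (at least) $d_2$, the domain has dimension at most (at least) $d_1+d_2$.
- The finite fibers of a fixed map have bounded size.

The first lemma is a dimension count of the kind used in [7]–[9].

**Lemma 1:** Fix Hermitian $L\times L$ matrices $\mathbf Y_1^0,\dots,\mathbf Y_n^0$ and a semialgebraic set $\mathcal Y$ of $n$-tuples of such matrices. Given $(\mathbf p_{bj})\in(\mathbb C^L)^{nm}$, consider the tuples in $\mathcal Y$ satisfying
$$\mathbf Y_b\ne\mathbf Y_b^0\quad\text{and}\quad\mathbf p_{bj}^H(\mathbf Y_b-\mathbf Y_b^0)\mathbf p_{bj}=0\qquad\text{for all }b\le n,\ j\le m.$$
For almost every $(\mathbf p_{bj})$, there are none if $\dim\mathcal Y<nm$, and finitely many if $\dim\mathcal Y=nm$.

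*Proof:* A nonzero Hermitian form vanishes on a set of dimension at most $2L-1$. So the pairs $((\mathbf Y_b),(\mathbf p_{bj}))$ satisfying the conditions form a set of dimension at most $\dim\mathcal Y+nm(2L-1)$. Project this set onto $(\mathbb C^L)^{nm}$, which has dimension $2Lnm$. In the first case, the image has smaller dimension. In the second case, so does the set of points with a fiber of positive dimension. ∎

**Lemma 2:** For almost every codebook and all $t'\le t$, the decoding of slot $t'$ made after $t$ slots equals $\mathbf H(t')$ up to column phases, except with probability at most $2\sqrt{A/t}$.

*Proof:* We first derive two properties of almost every codebook.

Apply Lemma 1 with $n=1$ and $\mathcal Y=\{\mathbf h\mathbf h^H:\mathbf h\in U_k\}$, which has dimension $2s-1<m$. Fubini's theorem gives:

(G1) Almost surely, for all $k$ and all $S$, the report $G_S(\mathbf h_k)$ determines $\mathbf h_k$ within $U_k$ up to phase.

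If $s=L$, then $\hat U_k=\mathbb C^L$ and the proof is complete. Let $s<L$. Apply Lemma 1 with $n=g+1$ to the tuples $(\mathbf a_b\mathbf a_b^H)_{b\le g+1}$ whose vectors lie in a common $s$-dimensional subspace. The Grassmannian has dimension $2s(L-s)$, so this set has dimension at most
$$2s(L-s)+(g+1)(2s-1)<(g+1)m.$$
The blocks are disjoint and the calibration schedule is deterministic. Fubini's theorem and a countable union therefore give:

(G2) Almost surely, there are no user $k$, $s$-dimensional subspace $U$, and $g+1$ calibration slots from distinct blocks such that, in each of these slots, $\mathbf h_k\notin U$ but a vector of $U$ reproduces the report.

Now fix $k$. Since $U_k$ is consistent, $\hat U_k\subseteq U_k$. By (G1), decoding is correct whenever $\mathbf h_k(t')\in\hat U_k$.

Let $V_b$ be the span of user $k$'s true channels in the $n_b$ calibration slots of block $b$. By (G2), every consistent subspace contains $V_b$ for all but at most $g$ blocks. A vector lying in at least $g+1$ of the $V_b$ therefore lies in every consistent subspace. Thus a vector outside $\hat U_k$ lies outside at least $B-g>B/2$ of the $V_b$.

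We next use the leave-one-out argument for intersection-closed classes [15]. Among $n_b+1$ vectors of $U_k$, at most $s$ lie outside the span of the others. By exchangeability,
$$\Pr\{\mathbf h_k(t')\notin V_b\}\le s/(n_b+1).$$
This also holds if $t'$ is a calibration slot of block $b$, since the probability is then zero.

For $t\ge A$, we have $n_b+1\ge(z(t)+1)/B\ge\sqrt{At}/B$. Markov's inequality and a union bound over users bound the failure probability by $2KsB/\sqrt{At}=2\sqrt{A/t}$. For $t<A$ the claim is trivial. ∎

Let $\mathcal F$ consist of the $[0,1]$-valued functions $\min\{R_S/r_{\max},1\}$ and $P_S/p_{\max}$, over all probe sets $S$. Let $D_n$ be the largest deviation over $\mathcal F$ between the mean and the average on $n$ independent channels.

**Lemma 3:** For every codebook, the subgraphs of $\mathcal F$ have VC dimension $O(NKL\ln(2NK))$. For a suitable absolute constant $C_0$, $\mathbb ED_n\le\sqrt{\Lambda/(2n)}$.

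*Proof:* Hoeffding's maximal inequality gives $\mathbb ED_n\le\sqrt{\ln(4M)/(2n)}$.

For the other bound, regard the $N$ codewords as $2Lm$ real parameters. By (1), $2^{R(\mathbf P,\mathbf H)}$ is a minimum of $K$ ratios of positive polynomials of degree $O(K)$. So the conditions $2^{R_S(\mathbf H)}>y$ and $P_S(\mathbf H)>y$ are Boolean combinations of $O(N^2K^2)$ polynomial inequalities of degree $O(K)$.

A class with $k$ real parameters, defined by $q$ such inequalities of degree at most $d$, has VC dimension at most $2k\log_2(8edq)$ [16]. This proves the first claim. A $[0,1]$-valued class with subgraph dimension $d'$ has $\mathbb ED_n=O(\sqrt{d'/n})$ [17, Theorems 2.6.7 and 2.14.1]. This proves the second. ∎

Define the estimation error
$$e_t\triangleq\max_S\max\Big\{\frac{|\hat r_t(S)-r(S)|}{r_{\max}},\ \frac{|\hat c_t(S)-c(S)|}{p_{\max}}\Big\}.$$
Rates and powers do not depend on column phases. Hence $e_t$ is at most $D_{t-1}$ plus the fraction of wrongly decoded slots. For $t\ge2$, Lemmas 2 and 3 give
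$$\mathbb Ee_t\le\sqrt{\frac\Lambda{2(t-1)}}+2\sqrt{\frac A{t-1}}\le\frac\Gamma{\sqrt t}.\tag{5}$$
The final bound also holds for $t=1$, because $e_1\le1\le\Gamma$.

## Appendix B: Proofs of the Upper Bounds

We first bound the loss in one slot. The next two inequalities hold for any margin $\theta_t\ge0$ in (4).

Since $\min_S\hat c_t(S)\le p-\epsilon+p_{\max}e_t$, we have
$$c(\pi_t)\le p-\min\{\theta_t,\epsilon\}+2p_{\max}e_t.\tag{6}$$

Put $\beta=(\theta_t+p_{\max}e_t)/\epsilon$. If $\beta\le1$, mix an optimal distribution, with weight $1-\beta$, and a probe set of least mean power, with weight $\beta$. The mixture has estimated power at most $p-\beta\epsilon+p_{\max}e_t=p-\theta_t$, so it is feasible for (4). Its true rate is at least $\mathrm{OPT}-\beta r_{\max}$. Therefore
$$\mathrm{OPT}-r(\pi_t)\le r_{\max}\Big(\frac{\theta_t+p_{\max}e_t}\epsilon+2e_t\Big).\tag{7}$$
If $\beta>1$, (7) is trivial.

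**Proof of Theorem 1.** By (5), $\frac1T\sum_t\mathbb Ee_t\le2\Gamma/\sqrt T$. The fraction of calibration slots is at most $\sqrt{A/T}\le\Gamma/\sqrt T$, and each adds at most $p_{\max}$ to the power. By (6) and $\theta_t\ge\theta_T$, the average expected power is at most
$$p-\min\{\theta_T,\epsilon\}+5p_{\max}\Gamma/\sqrt T=p+[\theta_T-\epsilon]^+.\qquad∎$$

**Proof of Theorem 2.** By (5), the right side of (7) has mean at most $r_{\max}(6p_{\max}/\epsilon+2)\Gamma/\sqrt t$. Average over $t$ and add $r_{\max}\Gamma/\sqrt T$ for the calibration slots. ∎

**Proof of Theorem 4.** Apply the equality case of Lemma 1 to $\mathcal Y=\{\mathbf h\mathbf h^H:\mathbf h\in\mathbb C^L\}$, and then Fubini's theorem. For almost every codebook, each report almost surely has finitely many preimages up to phase. Their number is at most a constant $k_0(L)$.

Probe one fixed set for $n\ge2$ slots. List the at most $nk_0^K$ channel matrices compatible with the reports, up to phases. Call two probe sets equivalent if their corresponding functions in $\mathcal F$ exceed the same multiples of $1/n$ at every listed matrix. By Lemma 3 and Sauer's lemma, there are at most $n^{C_1}$ classes, where $C_1=C_1(L,K,N)$. The list contains the true channels, so the normalized means of equivalent sets differ by at most $1/n+2D_n$.

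Probe one representative of each class $n$ times, and use its empirical rate and power as the estimates for the whole class. The expected estimation error is at most
$$\frac1n+2\sqrt{\frac\Lambda{2n}}+\sqrt{\frac{\ln(4n^{C_1})}{2n}}=O\Big(\sqrt{\frac{\ln n}n}\Big),$$
uniformly in $J$. In the remaining slots, use (4) with these estimates and margin zero.

Take $n=\lfloor T^{1/(C_1+2)}\rfloor$. The exploration occupies a fraction at most $2/n$ of the horizon, and (6) and (7) complete the proof. Horizons with $n<2$ are absorbed in the constant. ∎

## Appendix C: Proofs of the Lower Bounds

Near a fixed channel, the $m$ gains behave like $m$ linear measurements. We use this to embed a search game in the beamforming problem, and then construct two hard games.

### A. Reduction from a Search Game

Fix $1\le\ell\le L-1$. Regard $\mathbb C^\ell$ and $\mathcal X=\mathbb R\times\mathbb C^\ell$ as real Euclidean spaces, and write $X=(x_0,x)$. Put $m'=\min\{m,2\ell+1\}$. Let $\mathcal Q$ be the compact set of $m'$-dimensional real subspaces of $\mathcal X$ that contain a vector $(1,q)$ with $\|q\|\le2$. For $Q\in\mathcal Q$, the space $Q'=\{x:(0,x)\in Q\}$ has dimension $m'-1$.

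A *game* consists of a finite set $\mathcal U$ of unit vectors in $\mathbb C^\ell$, numbers $\zeta\ge0$ and $\Delta\in(0,1]$, and laws $\mu_u$ on $\mathcal X$ for $u\in\mathcal U$. We require the following:

- $\mu_u$ has a density on a real subspace $W_u\supseteq\mathbb R\times\{0\}$ of dimension at least $m'$.
- Under $\mu_u$, the component $x$ lies in a complex subspace of dimension at most $s-1$.
- $\mu_u\{\langle v,x\rangle=\zeta\}=0$ for all $v\in\mathcal U$.

Let $w_u(v)=\mu_u\{\langle v,x\rangle>\zeta\}$ and $w_u^*=\min_{v\in\mathcal U}w_u(v)$. Call $v$ *good* for $u$ if $w_u(v)<w_u^*+\Delta$.

In each of $T$ rounds, a player names at most $N$ vectors of $\mathcal U$ and a subspace $Q\in\mathcal Q$. The player then observes $\Pi_QX$ for a fresh $X\sim\mu_u$. The game is *hard* if, for every strategy, there is a $u$ for which the expected fraction of rounds naming a good vector is at most $1/10$.

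**Lemma 4:** For any $J_0\ge N$, a hard game yields instances as in Theorem 3, with $J=|\mathcal U|+J_0$ and $\mathrm{Reg}(T)+\mathrm{Vio}(T)\ge\Delta/60$.

*Proof:* We use the first $\ell+1$ antennas and two small parameters $\tau,\eta>0$.

*Channels.* The law $\nu_u$ has two equally likely states. In state I, every user has channel $(1,0)$. In state II,
$$\mathbf h_1=(1,0)+\eta X\,\mathbb I\{\|X\|\le\eta^{-1/2}\},\qquad X\sim\mu_u,$$
and all other channels are zero. This law has rank at most $s$.

*Codebook.* Every column of the reference codebook has the form $\alpha(1,q)$. Unless stated otherwise, $\alpha=\tau$ and $\|q\|\le\tau$.

- There are $J_0$ *light* codewords. Their column $\mathbf p_1$ has $\alpha=1$.
- There is one *heavy* codeword for each $v\in\mathcal U$. Its column $\mathbf p_{\rm c}$ has $\alpha=1$. Its column $\mathbf p_1$ has $\alpha=1-\eta\zeta$ and $\|q-v\|\le\tau$.

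Given $\tau$, choose the vectors $q$ so that, for every probe set $S$ and every $u$, its $m$ linear forms $\langle(1,q),\cdot\rangle$ have rank $m'$ on $W_u$. This excludes only finitely many proper algebraic sets, because $W_u$ is spanned by vectors of the form $(1,q)$. The vectors $(1,q)$ of $S$ then span some $Q_S\in\mathcal Q$.

We choose $\tau$ small, then $\eta$ small, and then a small open neighborhood of the reference codebook. Below, $o(1)$ denotes an error that these successive choices make arbitrarily small, uniformly over the neighborhood and the finitely many pairs $(S,u)$.

*Rates and powers.* Up to $o(1)$, light codewords have power $1$ and heavy ones have power $3$. In state I, their rates are $1$ and $\log_23$, respectively. In state II, all rates are $1+o(1)$. So the stated values of $r_{\max}$, $p_{\max}$ and $\epsilon$ are valid for $p=2$.

In state II, the common rate is zero because $K\ge2$. The winner is the codeword with the largest private signal-to-interference-plus-noise ratio $\gamma$ for user 1. For a reference column and $\|X\|\le\eta^{-1/2}$,
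$$\frac{|\mathbf h_1^H\mathbf p|^2/\alpha^2-1}{2\eta}=x_0+\langle q,x\rangle+\frac\eta2|x_0+x^Hq|^2.\tag{8}$$
Hence, for fixed $X$, the score $(2\eta)^{-1}\ln[\gamma(1+(K-1)\tau^2)]$ equals $x_0+o(1)$ for a light codeword. It equals $x_0+\langle v,x\rangle-\zeta+o(1)$ for the heavy codeword $v$. These limits tie with probability zero.

Put $\rho=\frac12\log_2\frac32$. By bounded convergence, up to $o(1)$,
$$(r(S),c(S))=\begin{cases}(1,1)&\text{if all codewords of }S\text{ are light},\\(1+\rho,\ 2+w_u(S))&\text{otherwise}.\end{cases}\tag{9}$$
Here $w_u(S)$ is the limiting probability that a heavy codeword wins in state II. It is at least $w_u(v)$ for each heavy $v\in S$. Equality holds if $v$ is the only heavy codeword, since $N\ge2$.

*Feedback.* If $m'=2\ell+1$, the player sees $X$ and can simulate the reports exactly. Otherwise $m'=m$. The $m$ normalized gains on the left of (8) then converge, in $C^1$ on compact sets, to a linear map that is surjective on $W_u$.

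Their laws therefore converge in total variation. To see this, append linear coordinates that make the limit map invertible. On a fixed ball, the extended maps are eventually diffeomorphisms onto their images. A change of variables proves the claim for continuous, compactly supported densities, and these are dense in $L^1$.

The limit map is a function of $\Pi_{Q_S}X$. So a player can simulate any beamforming policy for $T$ slots within total variation $1/40$, drawing the states itself and naming the heavy codewords probed. By hardness, there is a $u$ under which the policy probes a good heavy codeword in an expected fraction at most $1/10+1/40=1/8$ of the slots.

*Loss.* Fix this $u$ and put $\lambda=\rho/(1+w_u^*)\in[\rho/2,\rho]$. Mix an all-light set with a set whose only heavy codeword is the best one. By (9), $\mathrm{OPT}\ge1+\lambda-o(1)$. Let $\beta$ be the expected fraction of slots in which some heavy codeword is probed. Then
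$$\mathrm{Reg}(T)\ge\lambda-\rho\beta-o(1).$$
If $\beta\le1/4$, this is at least $\rho/4-o(1)$. Otherwise, a heavy codeword that is not good is probed in an expected fraction at least $1/8$ of the slots. Then
$$\mathrm{Vio}(T)\ge\beta(1+w_u^*)-1+\Delta/8-o(1),$$
so $\mathrm{Reg}(T)+\lambda\mathrm{Vio}(T)\ge\lambda\Delta/8-o(1)$. Since $\lambda<1$, both cases give $\mathrm{Reg}(T)+\mathrm{Vio}(T)\ge\rho\Delta/16-o(1)$. Finally, $\rho/16>1/60$. ∎

In both games below, the *null law* is the standard Gaussian law on $\mathcal X$.

### B. Proof of Theorem 3, Part 2

There are two cases, and $m'=m$ in both.

- If $m\le2s-2$, take $\ell=s-1$ and $E_u=\{0\}\times\mathbb Ru$.
- If $m=2s-1$ and $s<L$, take $\ell=s$ and $E_u=\{0\}\times\mathbb Cu$.

Let $\mu_u$ be the standard Gaussian law on $W_u=E_u^\perp$. The first two requirements of a game hold.

Let $\sigma(u,Q)\ge0$ be the square root of the determinant of the covariance of $\Pi_QX$ on $Q$. This function is continuous. The covariance is at most the identity, so when $\sigma>0$,
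$$\text{the likelihood ratio of }\Pi_QX\text{ against the null law is at most }1/\sigma(u,Q).\tag{10}$$

We have $\sigma(u,Q)=0$ exactly when $Q\cap E_u\ne\{0\}$. In the first case this means $u\in Q'$. In the second it means $u\in\bigcup_\phi e^{i\phi}Q'$. Both cones have dimension at most $2\ell-1$. So for each $Q$, $\sigma(u,Q)>0$ for almost every $u$ on the unit sphere.

Let $f_\delta=\min\{1,[2-\sigma/\delta]^+\}$, which is continuous and dominates $\mathbb I\{\sigma\le\delta\}$. By Dini's theorem, its average over the sphere tends to zero as $\delta\downarrow0$, uniformly in $Q\in\mathcal Q$. Choose $\delta_1,\dots,\delta_T\in(0,1)$ successively so that the average of $f_{\delta_t}$ is at most $\delta_1\cdots\delta_{t-1}/(40T)$ for every $Q$.

Let $\mathcal U$ be a large independent sample from the sphere. By the uniform law of large numbers for continuous functions on a compact set, we can ensure that
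$$\frac{|\{u\in\mathcal U:\sigma(u,Q)\le\delta_t\}|}{|\mathcal U|}\le\frac{\delta_1\cdots\delta_{t-1}}{20T}\quad\text{for all }t,Q,\qquad|\mathcal U|\ge\frac{20N}{\delta_1\cdots\delta_T}.\tag{11}$$
Since $m\ge6$ forces $\ell\ge3$, almost surely no two sampled vectors lie on one complex line.

Under $\mu_u$, we have $\langle u,x\rangle=0$, while $\langle v,x\rangle$ is a nondegenerate centered Gaussian for $v\ne u$. For small $\zeta>0$, the third requirement holds, $w_u(u)=0$, and $w_u(v)\ge1/3$ for $v\ne u$. With $\Delta=1/3$, only $u$ is good for $u$.

Fix a strategy, with queries $Q_t$, and average over $u\in\mathcal U$. Consider the event that $t$ is the first round with $\sigma(u,Q_t)\le\delta_t$. It is determined before the observation of round $t$. On this event, (10) bounds the likelihood ratio of the history by $1/(\delta_1\cdots\delta_{t-1})$. By (11), its average probability is at most $1/(20T)$. These $T$ events contribute at most $1/20$.

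If none of them occurs, the likelihood ratio is at most $1/(\delta_1\cdots\delta_T)$. Under the null law, the average fraction of rounds naming $u$ is at most $N/|\mathcal U|$. By (11), this case contributes at most another $1/20$. The game is hard, and Lemma 4 gives the bound $1/180$. ∎

### C. Proof of Theorem 3, Parts 1 and 3

Here we hide an oscillation in an unknown direction. The idea is familiar from tomography [18] and from hidden-direction lower bounds [19]. Constants below depend only on $K,N,s$.

Take $\ell=s-1$ and $\zeta=0$. Each $Q'$ has codimension $\kappa=[2s-1-m]^+$ in $\mathbb R^{2\ell}$. Fix a smooth $\chi\ge0$, supported in $[1,2]$, with integral $1/2$, and let
$$\psi(y)=-\int\chi(\xi)\sin(\xi y)\,d\xi.$$
This is an odd Schwartz function with $|\psi|\le1/2$ and $\int_0^\infty\psi=-\int\chi(\xi)\xi^{-1}d\xi<0$.

For $\omega\ge1$ and $a\in(0,1]$, let $\mathcal U$ be a maximal $1/\omega$-separated subset of the unit sphere, so that $|\mathcal U|\le C\omega^{2s-3}$. Let $\mu_u$ have density $1+a\psi(\omega\langle u,x\rangle)$ with respect to the null law. All requirements of a game hold, with $W_u=\mathcal X$.

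Comparing volumes of spherical caps gives the following *counting bound*: the fraction of $\mathcal U$ in any set is at most $C$ times the surface measure of that set's $1/\omega$-neighborhood.

For a standard normal $Z$ and $d\in[0,1]$, define
$$\psi_d(y)\triangleq\mathbb E\,\psi(y+\omega dZ)=-\int\chi(\xi)e^{-\xi^2\omega^2d^2/2}\sin(\xi y)\,d\xi.$$
This formula and Plancherel's identity give
$$\|\psi_d\|_\infty\le\tfrac12e^{-\omega^2d^2/2},\qquad\int\psi_d^2\le Ce^{-\omega^2d^2}.\tag{12}$$

*Few vectors are good.* With $\varphi$ the standard normal density,
$$w_u(u)-\frac12=\frac a\omega\int_0^\infty\psi(y)\varphi(y/\omega)\,dy.$$
For large $\omega$, this is at most $-2\Delta$, where $\Delta=c_1a/\omega$ and $c_1\in(0,1)$ is a constant.

If $1-\langle u,v\rangle^2\ge1/\omega$, conditioning on $\langle v,x\rangle$ and using (12) gives $|w_u(v)-1/2|\le ae^{-\omega/2}$. For large $\omega$ this is at most $\Delta$, so $v$ is not good for $u$. By the counting bound, there is a constant $\omega_0$ such that, for $\omega\ge\omega_0$, each $v$ is good for at most a fraction $1/(20N)$ of $\mathcal U$. Under the null law, the fraction of rounds naming a good vector, averaged over $u$, is then at most $1/20$.

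*Each round reveals little.* Fix $Q$ and let $d=\mathrm{dist}((0,u),Q)$. Under the null law, the likelihood ratio of $\Pi_QX$ is distributed as $1+a\psi_d(\omega\sqrt{1-d^2}\,Z)$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the relative entropy of the null observation with respect to the observation under $\mu_u$ is at most
$$a^2\,\mathbb E\,\psi_d(\omega\sqrt{1-d^2}\,Z)^2\le\frac{Ca^2}\omega e^{-\omega^2d^2/2}.\tag{13}$$
Here we use the second bound of (12) when $d^2\le1/2$, and the first otherwise.

Every element of $Q$ has the form $(y,\,yq+q')$, with $y\in\mathbb R$, $q'\in Q'$ and $\|q\|\le2$. Also,
$$\mathrm{dist}(u,Q')\le\|u-yq-q'\|+2|y|.$$
The Cauchy–Schwarz inequality gives $\mathrm{dist}(u,Q')\le\sqrt5\,d$. By the counting bound, for each integer $j\ge1$, at most a fraction $C(j/\omega)^\kappa$ of $\mathcal U$ lies within $j/\omega$ of $Q'$. Summing over $j$, the average of (13) over $\mathcal U$ is at most $Ca^2\omega^{-\kappa-1}$, uniformly in $Q$.

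*Choice of parameters.* Under the null law, the distribution of the queries does not depend on $u$. The chain rule therefore bounds the average relative entropy of the whole history by $CTa^2\omega^{-\kappa-1}$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/20$ if $Ta^2\le c_2\omega^{\kappa+1}$, for a small constant $c_2\in(0,1)$. Under this condition and $\omega\ge\omega_0$, the game is hard.

For Part 1, take $\omega=\omega_0$ and $a=\sqrt{c_2/T}$, with any $J_0\ge N$. For Part 3, where $\kappa+1=2s-m$, take $a=1$, $\omega=\max\{\omega_0,(T/c_2)^{1/(2s-m)}\}$ and $J_0=N$. In both cases, Lemma 4 with $\Delta=c_1a/\omega$ gives the stated bound. ∎
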